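\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sd}{sd}

\title{Logistic Threshold Regression without Eigenvalue Conditions:\\ Fast Rates in Polynomial Time under Every Gaussian Copula}
\author{Claude}
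\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic threshold regression, the log-odds is a sum of step functions of $p$ covariates with $s$ unknown cut points in total. Fast rates for computable estimators are usually proved under eigenvalue or incoherence conditions. We show that such conditions are unnecessary if the log-odds is bounded by a known constant and each pair of covariates has a Gaussian copula. For every such design, even a singular one, a polynomial-time rule that selects cut points in pairs has squared prediction error at most $s^2/n$, up to logarithmic factors. No spacing of the cut points and no minimal jump size are required. The bound improves to $s/n$ if each covariate has a bounded number of cut points and the pairwise latent correlations of the relevant covariates stay away from $\pm1$. Both rates follow from an oracle inequality, whose proof rests on a dimension-free transport inequality for Gaussian halfspaces. The quadratic term is attained by our estimator in a misspecified example. Under a hardness conjecture for sparse principal component analysis, no polynomial-time estimator can lower the exponent of the complexity term in the oracle inequality.
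\end{abstract}

\section{Introduction}

Clinical risk scores cut each measurement into a few ranges and add up the points assigned to those ranges. When the cut points are learned from data, this leads to the logistic threshold regression model of \citet{Lin},
\begin{equation}\label{model}
\logit \mP(Y=1\mid X)=\beta_0+\sum_{j=1}^p\sum_{k=1}^{K_j}\beta_{k,j}\,\mathbb I_{\{c_{k,j}\le X_j<c_{k+1,j}\}},
\end{equation}
where $c_{K_j+1,j}=\infty$ and the number $s=\sum_jK_j$ of cut points is small. Their FILTER procedure estimates the cut points by marginal CART and then fits a fused lasso. Its analysis assumes independent covariates in the first step, and eigenvalue, incoherence and minimal signal conditions in the second. Yet laboratory measurements are often strongly dependent, and the simulations of \citet{Lin} show good prediction under correlation. This raises the question of whether threshold regression needs a well-conditioned design at all.

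Related fast rates also rest on restricted eigenvalue or compatibility conditions. This is so for total variation penalties on binarized features \citep{Alaya,Bussy}, for additive models of bounded variation \citep{TZ}, and for the lasso with a change point \citep{LSS}. Without such conditions, the usual lasso bound on the squared error has order $n^{-1/2}$. In linear regression there is evidence that the difficulty is computational. \citet{ZWJ} give a conditional lower bound for efficient estimators with sparse output. Even for Gaussian designs, we know of no polynomial-time estimator with error $\mathrm{poly}(s,\log (np))/n$ for every covariance matrix; see \citet{KKMR23,KKMR24}.

In this paper we obtain such an estimator for \eqref{model}. The underlying reason is that a jump across a hyperplane can be cancelled efficiently only by jumps across nearby hyperplanes. Its simplest form is known from neural networks: the Gram matrix of $m$ Gaussian halfspaces through the origin, whose boundaries meet at angles at least $\delta$, has smallest eigenvalue of order at least $\delta/\sqrt{\log m}$. See \citet{BRS}, who build on \citet{PSG} and on a 2026 result of Song. Such bounds do not give our rates. Neighbouring candidate cut points are about $1/n$ apart, covariates may be near copies of each other, and true and fitted cut points may cluster at every scale.

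We make three contributions. Throughout, the covariates have pairwise Gaussian copulas and the log-odds is bounded by a known constant. First, we prove an oracle inequality for forward selection of pairs of cut points. Up to logarithms it gives the rate $s^2/n$ in \eqref{model} for every correlation matrix. It gives $s/n$ when the $K_j$ are bounded and the pairwise latent correlations of the associated variables stay away from $\pm1$. Second, we prove the inequality that replaces the eigenvalue condition. It bounds a transport norm of the coefficients by the $L^2$ norm of the function, with a constant that depends neither on the dimension nor on the cut points already selected. Third, we show that the oracle inequality is sharp for our estimator and that, under a hardness conjecture, no efficient estimator improves its exponent.

Section \ref{sec:method} presents the estimator and its guarantees. Section \ref{sec:transport} states the transport inequality and Section \ref{sec:lower} the lower bounds. Section \ref{sec:disc} discusses limitations. The supplementary materials at the end contain all proofs.

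\section{Methodology and Theoretical Properties}\label{sec:method}

\subsection{The threshold model and the design}

We observe $n\ge3$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)\in\R^p\times\{0,1\}$. Put $f^*(x)=\logit\mP(Y=1\mid X=x)$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$ and $\|\cdot\|_n$ for its empirical version.

A \emph{stump} is a pair $a=(j,c)$, with feature $h_a(x)=2\mathbb I_{\{x_j\ge c\}}-1$. The intercept is an additional stump $0$, with $h_0\equiv1$. We also use signed stumps, with $h_{-a}=-h_a$. For a finitely supported vector $\theta$, let $f_\theta=\sum_a\theta_ah_a$, and let $S(\theta)$ be the support of $\theta$ without the intercept. Model \eqref{model} says that $f^*=f_{\theta^*}$ with $|S(\theta^*)|=s$. Apart from the intercept, $2\|\theta\|_1$ is the fusion penalty of \citet{Lin}. Variables with $K_j\ge1$ are called associated.

\begin{cond}[Design]\label{c1}
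$X_j=g_j(W_j)$, where each $g_j$ is nondecreasing, each $W_j$ is standard normal, and each pair $(W_j,W_k)$ is jointly normal.
\end{cond}

\begin{cond}[Bounded log-odds]\label{c2}
$|f^*(X)|\le B$ almost surely, for a known constant $B\ge1$.
\end{cond}

The maps $g_j$ and the correlation matrix $\Sigma$ of $W$ are unknown and unrestricted. Thus covariates may be ordinal, heavy-tailed or duplicated, and $\Sigma$ may have any rank. Condition \ref{c2} corresponds to Condition 8 of \citet{Lin}.

Under Condition \ref{c1}, a stump $a$ on variable $j$ satisfies $h_a(X)=\sign(W_j-t_a)$ almost surely, for some $t_a\in[-\infty,\infty]$. We call it degenerate if $t_a$ is infinite. Degenerate stumps in $\theta^*$, or in a comparison vector $\theta^\circ$, are absorbed into the intercept. For nondegenerate stumps $a,b$ on variables $j,k$, define
\[
d(a,b)^2=\min_{\pm}\{2(1\mp\Sigma_{jk})+(t_a\mp t_b)^2\}.
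\]
The \emph{crowding} of a finite set $S$ of such stumps is
\[
\kappa(S)=\inf_{0<\delta\le1}\frac{N_S(\delta)}{\delta},\qquad N_S(\delta)=\#\{(a,b)\in S^2:d(a,b)<\delta\}.
\]
Suppose that $S$ has $s$ elements, of which $K_j$ lie on variable $j$. Counting the diagonal pairs, and taking $\delta=1$ or $\delta=\sqrt{1-\rho}$, gives
\begin{equation}\label{kappa}
s\le\kappa(S)\le s^2,\qquad
\kappa(S)\le\frac1{\sqrt{1-\rho}}\sum_{j,k:\,|\Sigma_{jk}|>\rho}K_jK_k\quad(0\le\rho<1).
\end{equation}

\subsection{Pairwise forward selection and its properties}

Let $\psi$ be the $C^2$ function that equals $\log(1+e^x)$ on $[-B,B]$ and is quadratic on each side of this interval. Then $b_0\le\psi''\le1/4$, where $b_0=\psi''(B)$. Define
\[
\cL(\theta)=\frac1n\sum_{i=1}^n\{\psi(f_\theta(X^{(i)}))-Y^{(i)}f_\theta(X^{(i)})\},\qquad
\cQ(\theta)=\cL(\theta)+\lambda\|\theta\|_1^2 .
\]
We take $\lambda=A_0\log^4(np)/n$, where $A_0$ is a sufficiently large constant depending only on $B$. The candidate set $\cD$ consists of the intercept and the stumps $(j,X_j^{(i)})$. Starting from $T=\{0\}$, repeat the following steps.
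\begin{enumerate}
\item Let $\theta$ minimize $\cQ$ over vectors supported on $T$.
\item Compute the gradient $F(a)=n^{-1}\sum_i\{\psi'(f_\theta(X^{(i)}))-Y^{(i)}\}h_a(X^{(i)})$ and the scores
\[
\gamma(a,b)=\frac{(|F(a)-F(b)|-4\lambda\|\theta\|_1)_+^2}{\|h_a-h_b\|_n^2/2+16\lambda},\qquad a,b\in\pm\cD .
\]
\item If all scores are at most $\lambda$, return $\wh T=T$, $\wh\theta=\theta$ and $\wh f=f_\theta$. Otherwise add to $T$ the two stumps of a pair with the largest score.
\end{enumerate}
This is a fully corrective greedy method in the sense of \citet{SSZ}, run on differences of stumps. Pairs are used because a thin slab is only weakly correlated with every single stump. The general idea of enlarging a dictionary to cope with correlation appears in \citet{KKMR23}.

The procedure always stops within $n$ rounds. Each round evaluates $O(n^2p^2)$ scores and solves one convex program, so the running time is polynomial. Below, $c$ denotes absolute constants and $C_B$ constants depending only on $B$. Their values may change from line to line.

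\begin{theorem}[Oracle inequality]\label{main}
Assume Conditions \ref{c1} and \ref{c2}. For each fixed $\theta^\circ$, with probability at least $1-1/n$,
\begin{equation}\label{oracle}
\|\wh f-f^*\|^2+\lambda|\wh T|+\lambda\|\wh\theta\|_1^2\le C_B\|f_{\theta^\circ}-f^*\|^2+C_B\,\mathcal C(\theta^\circ)\frac{\log^c(np)}n,
\end{equation}
where $\mathcal C(\theta^\circ)=1+\kappa(S(\theta^\circ))+\|\theta^\circ\|_1^2$.
\end{theorem}

The complexity $\mathcal C(\theta^\circ)$ involves only the variables used by $\theta^\circ$, and the estimator does not need to know it. Theorem \ref{main} does not assume model \eqref{model}. When that model holds, we obtain the following rates.

\begin{corollary}[Prediction]\label{cor:pred}
Assume Condition \ref{c1} and model \eqref{model}, with $s\ge1$ and $\sup_{x\in\R^p}|f_{\theta^*}(x)|\le B$. With probability at least $1-1/n$, we have $\|\wh f-f^*\|^2\le r_n$, where $r_n$ may be chosen as follows.
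\begin{enumerate}
\item For every $\Sigma$, one may take $r_n=C_B\,s^2\log^c(np)/n$.
\item If $|\Sigma_{jk}|\le\rho<1$ for all distinct associated variables $j,k$, one may take
\[
r_n=C_B\frac{\sum_jK_j^2}{\sqrt{1-\rho}}\cdot\frac{\log^c(np)}n .
\]
\end{enumerate}
\end{corollary}

With bounded $K_j$, as in \citet{Lin}, and fixed $\rho$, the second rate is $s/n$ up to logarithms. It allows exact linear relations among the associated variables and arbitrary correlations with all other variables.

The excess misclassification risk of $\sign\wh f$ is at most $\|\wh f-f^*\|/2$. Up to logarithms it is therefore at most $s/\sqrt n$ for every $\Sigma$, and $\sqrt{s/n}$ in the case just described. For comparison, Theorem 3 of \citet{Lin}, combined with their CART rate, gives a bound no smaller than order $s^2n^{-1/4}$.

\begin{corollary}[Cut points]\label{cor:cut}
In the setting of Corollary \ref{cor:pred}, and on the same event, each $a\in S(\theta^*)$ has some $b\in\wh T\cup(S(\theta^*)\setminus\{a\})$ with
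\[
\min_\pm\mP_X\{h_a(X)\ne\pm h_b(X)\}\le C_B\frac{r_n\log^cn}{(\theta_a^*)^2}.
\]
\end{corollary}

Thus a true split that is separated from the constants and from the other true splits is matched by a selected split, at a rate of nearly $1/n$ in the sample size. This is a screening statement and does not exclude superfluous splits.

\section{Controlling threshold features by transport}\label{sec:transport}

After refitting, the gradient $F$ nearly vanishes on $T$. If no pair has a large score, then $F$ is also nearly Lipschitz, with a small constant, for the distance $\|h_a-h_b\|$. The next theorem shows that such a gradient has a small inner product with the estimation error. Write $\ip F\nu=\sum_aF(a)\nu_a$, and call $F$ odd if $F(-a)=-F(a)$.

\begin{theorem}[Transport inequality]\label{transport}
Assume Condition \ref{c1}. Let $S$ be a set of $s\ge1$ nondegenerate stumps, let $T$ be any finite set of stumps containing the intercept, and let $0<\eta<1$. Suppose that $F$ is odd on $\pm(S\cup T)$, vanishes on $T$, and satisfies $|F(a)-F(b)|\le\|h_a-h_b\|$ for all $a,b\in\pm(S\cup T)$. Then every $\nu$ supported on $S\cup T$ satisfies
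\[
|\ip F\nu|\le C\log^c(30s/\eta)\sqrt{\kappa(S)}\,\bigl(\|f_\nu\|+\eta\|\nu\|_1\bigr),
\]
with absolute constants $C$ and $c$.
\end{theorem}

The supremum of the left side over $F$ is a Kantorovich--Rubinstein seminorm of $\nu$. Moving a unit coefficient from $a$ to $b$ costs $\|h_a-h_b\|$, and coefficients on $T$ can be discarded for free. Because the constant does not grow with $T$, forward selection converges geometrically.

The proof takes high-order differences of $f_\nu$ along a random Gaussian rotation. These differences are almost orthogonal for distant hyperplanes, yet they still detect the total coefficient of a cluster of nearby ones. A random partition into clusters at each scale then bounds the seminorm by $\|f_\nu\|$ times the stated factor, plus a small multiple of the seminorm itself.

Several tools are borrowed. Following sign changes along a Gaussian rotation is a device used by \citet{Kane}. Lemma \ref{lem:exp} below is a variant of the Nikolskii inequalities of \citet{BE}, proved by a trace and rank argument as in \citet{Vyb}. We use the IMS localization formula \citep{CFKS}, the exponentially shifted partitions of \citet{MPX}, and the passage from random partitions to partitions of unity of \citet{LN}. The decay of high Hermite degrees is the mechanism behind the eigenvalue bounds cited in the introduction.

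\section{Lower bounds}\label{sec:lower}

We first record, by a standard argument, that the rate $s/n$ in Corollary \ref{cor:pred} is optimal up to logarithms in the following range.

\begin{proposition}\label{minimax}
Let $X\sim\mathcal N(0,I_p)$, $1\le s\le p/8$ and $s^2\log(p/s)\le n$. For every estimator $\tilde f$, there is a model \eqref{model} with $s$ cut points, $K_j\le1$ and $\sup|f^*|\le1$ under which $\|\tilde f-f^*\|^2\ge cs\log(p/s)/n$ with probability at least $c>0$.
\end{proposition}

The next result shows that the quadratic growth of $\kappa$ is not an artefact of the proof of Theorem \ref{main}.

\begin{theorem}[Sharpness for the estimator]\label{sharp}
For every large $n$, there are a Gaussian design with $p=3$, a log-odds with $|f^*|\le1$, and a vector $\theta^\circ$ with
\[
|S(\theta^\circ)|\le Cn^{1/4}\log^{3/2}n,\qquad \|\theta^\circ\|_1^2\le C\log n,\qquad \|f_{\theta^\circ}-f^*\|^2=o(n^{-1/2}),
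\]
such that $\|\wh f-f^*\|^2\ge n^{-1/2}/2$ with probability tending to one. Hence $\kappa(S(\theta^\circ))$ cannot be replaced by $|S(\theta^\circ)|^{2-\epsilon}$ in Theorem \ref{main}, for any $\epsilon>0$.
\end{theorem}

For general efficient estimators we use the following conjecture. It is supported by the low-degree calculations of \citet{KKMR24} and \citet{BDT}, whose reduction to linear regression we adapt. It is needed only in Theorem \ref{hard}.

\begin{cond}[Hardness of a negative spike]\label{c3}
Let $w\in\R^{k^3}$ be uniform among the vectors with $k$ nonzero entries, each equal to $\pm k^{-1/2}$. For each $\epsilon\in(0,1)$, no polynomial-time test using at most $k^{2-\epsilon}$ observations distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,I-\frac k{k+1}ww^\top)$ with error probabilities tending to zero as $k\to\infty$.
\end{cond}

\begin{theorem}[Conditional computational bound]\label{hard}
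Assume Condition \ref{c3}, and fix $B=2$ and $\epsilon\in(0,1)$. Replace $\mathcal C(\theta^\circ)$ in \eqref{oracle} by either
\[
\mathcal C(\theta^\circ)^{1-\epsilon}\qquad\text{or}\qquad(1+|S(\theta^\circ)|)^{4/3-\epsilon}.
\]
No estimator that can be computed and evaluated in polynomial time satisfies the resulting bound on its squared error, with probability at least $1-1/n$, for all $\theta^\circ$ and all distributions obeying Conditions \ref{c1} and \ref{c2}.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:disc}

For pairwise Gaussian copulas and bounded log-odds, collinearity costs efficient threshold regression at most a factor $s$, up to logarithms. With a bounded number of levels, it costs only logarithms unless two associated variables are almost perfectly correlated.

The result has limitations. The exponent of the logarithm is large and has not been optimized, and we have not studied the procedure numerically. The proof uses Gaussian rotations, so other copulas need new arguments. The examples in Theorems \ref{sharp} and \ref{hard} are only approximately of the form \eqref{model}. They show sharpness of the oracle inequality, but do not determine the best power of $s$ when \eqref{model} holds exactly.

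\appendix
\section*{Supplementary Materials}

\section{Two elementary lemmas}

\begin{lemma}\label{lem:reg}
Let $D$ be a pseudometric on a finite set, invariant under an involution $a\mapsto-a$. Let $F$ be odd with $|F(a)-F(b)|\le D(a,b)+\xi$. Then there is an odd function $F'$ that is $1$-Lipschitz for $D$, satisfies $|F'-F|\le3\xi$, and vanishes wherever $|F|\le\xi$.
\end{lemma}

\begin{proof}
The function $a\mapsto\min_b\{F(b)+D(a,b)\}$ is $1$-Lipschitz and within $\xi$ of $F$. So is its odd part. Soft-threshold the odd part at level $2\xi$.
\end{proof}

\begin{lemma}\label{lem:exp}
If $P(\omega)=\sum_{i=1}^kz_ie^{-\mathrm i\omega\tau_i}$ with real $\tau_i$, then for every $\Omega>0$,
\[
\int_{\Omega\le|\omega|\le5k\Omega}|P(\omega)|^2\,d\omega\ge2\Omega|P(0)|^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega_0$ maximize $|P|$ on $[-\Omega,\Omega]$, and put $l=4k\Omega$. The operator on $L^2[0,l]$ with kernel $P(\omega_0+x-y)$ has rank at most $k$ and trace $lP(\omega_0)$. Its squared Hilbert--Schmidt norm is at most $l\int_{|\omega|\le5k\Omega}|P|^2$. The squared modulus of the trace is at most the rank times this squared norm. Hence $4\Omega|P(\omega_0)|^2\le\int_{|\omega|\le5k\Omega}|P|^2$. The interval $[-\Omega,\Omega]$ contributes at most $2\Omega|P(\omega_0)|^2$.
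\end{proof}

\section{Proof of Theorem \ref{transport}}

Put $\ell=\log(30s/\eta)$. In this section, $x\lesssim y$ means $x\le C\ell^cy$ with absolute constants. Fix $\delta\in(0,1]$ and let $N=N_S(\delta)$. It suffices to prove the theorem with $N/\delta$ in place of $\kappa(S)$.

\subsection{Normalization}

The statement depends only on the bivariate laws of $W$. We may therefore take $W_j=\ip{u_j}G$, with unit vectors $u_j$ and $G\sim\mathcal N(0,I_p)$. Represent a nondegenerate stump by the point $a=(u_j,t_a)\in\R^{p+1}$, and its negative by $-a$. Repeated points are allowed. Then $d(a,b)=\min(|a-b|,|a+b|)$.

Let $w_a=e^{-t_a^2/4}$. The Gaussian tail bound gives $\min_\pm\|h_a\mp1\|\le\sqrt2w_a$. Hence both $|F(a)|$ and the standard deviation $\sd(h_a)$ are at most $\sqrt2w_a$.

Remove from $S$ the elements of $T$. Then remove from both sets the intercept and all stumps with $|t_a|>2\sqrt\ell$. This changes $\ip F\nu$ and $\sd(f_\nu)$ by at most $2\eta\|\nu\|_1$. Call the remaining sets $S$ and $T$ again, and let $\cA=S\cup T$. We may assume that $S$ is nonempty. On $\cA$ we have $w_a\ge e^{-\ell}$. Define
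\[
e_a=\frac{h_a-\E h_a}{w_a},\quad \tilde F(a)=\frac{F(a)}{w_a},\quad \mu_a=w_a\nu_a,\quad e_\mu=\sum_{a\in\cA}\mu_ae_a,\quad \cE=\|e_\mu\|+\eta\|\mu\|_1 .
\]
We must show that $|\ip{\tilde F}\mu|\lesssim(N/\delta)^{1/2}\cE$.

For unit vectors $u,u'$ at angle $\alpha$,
\begin{equation}\label{angle}
\mP\{\sign(\ip uG-t)\ne\sign(\ip{u'}G-t)\}\le\frac\alpha\pi e^{-t^2/2}.
\end{equation}
Indeed, the projection of $G$ on a plane containing $u,u'$ must have length above $|t|$, which has probability $e^{-t^2/2}$. Given this length, the two halfspaces cut out arcs that differ by a rotation through $\alpha$.

If $|a-b|\le1/\ell$, then \eqref{angle} and a shift of the threshold give $\|h_a-h_b\|^2\lesssim w_a^2|a-b|$. Also $|w_b/w_a-1|\lesssim|a-b|$ in this case. For larger distances use $\|e_a\|,|\tilde F(a)|\le\sqrt2$. Altogether,
\begin{equation}\label{holder}
\|e_a-e_b\|+|\tilde F(a)-\tilde F(b)|\lesssim\min(1,|a-b|)^{1/2},\qquad a,b\in\pm\cA .
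\end{equation}

Let $D(a,b)=\min(\delta,|a-b|)$. Let $\cH$ be the set of odd functions $H$ on $\pm\cA$ that vanish on $T$ and satisfy $|H(a)-H(b)|\le D(a,b)^{1/2}$. These functions are bounded by $\sqrt\delta/2$. Put $\cW=\max_{H\in\cH}\ip H\mu$. By \eqref{holder}, $|\ip{\tilde F}\mu|\lesssim\delta^{-1/2}\cW$. It remains to prove
\begin{equation}\label{goal}
\cW\lesssim\sqrt N\,\cE .
\end{equation}

\subsection{Differences along a Gaussian rotation}

Let $G'$ be an independent copy of $G$, and put $G_\tau=G\cos\tau+G'\sin\tau$. This process is stationary. The sinusoid $\tau\mapsto\ip v{G_\tau}$ has an amplitude $R(v)$, with $\mP\{R(v)>x|v|\}=e^{-x^2/2}$ for $v\ne0$. With $M=\lceil3\ell\rceil$ and $0<\alpha\le1$, define
\[
\Delta_\alpha g(\tau)=2^{-M}\sum_{i=0}^M(-1)^i\binom Mi g(\tau+i\alpha).
\]
For a function $f$ of $G$, write $\Delta_\alpha f$ for the random variable $\Delta_\alpha g(0)$, where $g(\tau)=f(G_\tau)$. This map annihilates constants and is a contraction in $L^2$. Writing it as an average of signed first differences gives $\|\Delta_\alpha f\|\le\|f(G)-f(G_\alpha)\|/2$. By \eqref{angle} in $\R^{2p}$ and \eqref{holder},
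\begin{equation}\label{small}
\|\Delta_\alpha e_a\|\le\sqrt\alpha,\qquad\|\Delta_\alpha(e_a-e_b)\|\lesssim\min(\alpha,|a-b|)^{1/2}.
\end{equation}
Set $\cK(a,b)=\E[\Delta_\alpha e_a\,\Delta_\alpha e_b]$ and $r=9M^{3/2}\alpha$. The kernel $\cK$ is odd in each argument.

\begin{lemma}[Distant hyperplanes]\label{lem:decay}
If $a,b\in\pm\cA$ and $d(a,b)\ge r$, then $|\cK(a,b)|\le\eta^2$.
\end{lemma}

\begin{proof}
Write $a=(u,t)$ and $b=(u',t')$. By oddness we may assume $\rho=\ip u{u'}\ge0$.

Suppose first that $|u-u'|\ge2M\alpha$. Let $c_m(a)$ be the coefficients of $e_a$ in the orthonormal Hermite polynomials of $\ip uG$, so that $\sum_mc_m(a)^2\le2$. Let $U_m$ be a sum of $m$ independent random signs, so that $\cos^m\tau=\E e^{\mathrm i\tau U_m}$. The correlation of $\ip u{G_\tau}$ and $\ip{u'}{G_{\tau'}}$ is $\rho\cos(\tau-\tau')$. Therefore
\[
\cK(a,b)=\sum_mc_m(a)c_m(b)\,\rho^m\,\E\sin^{2M}(\alpha U_m/2).
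\]
Since $\E U_m^{2M}\le(Mm)^M$, the last expectation is at most $4^{-M}$ for $m\le1/(M\alpha^2)$. For larger $m$, we have $\rho^m\le e^{-m|u-u'|^2/2}\le e^{-2M}$. Thus $|\cK(a,b)|\le2\cdot4^{-M}\le\eta^2$.

Otherwise $|u-u'|<2M\alpha$ and $|t-t'|\ge7M^{3/2}\alpha$. If both differences are nonzero, then $G_\tau$ meets both hyperplanes during $[0,M\alpha]$. This implies $|t-t'|\le M\alpha R(u)+R(u-u')$. The right side exceeds $6M^{3/2}\alpha$ with probability at most $2e^{-2M}$. Hence $|\cK(a,b)|\le2e^{-2M}/(w_aw_b)\le\eta^2$.
\end{proof}

\begin{lemma}[Mass of a cluster]\label{lem:mass}
Let $a_1,\dots,a_k\in\pm\cA$, with $k\le s$, lie within Euclidean distance $1/(120\ell)$ of $a_0\in\cA$. If $f=\sum_{i=1}^kz_ih_{a_i}$ and $0<\bar\alpha\le1/(12M\sqrt\ell)$, then
\[
w_{a_0}^2\Bigl(\sum_iz_i\Bigr)^2\lesssim\bar\alpha\int_{\bar\alpha/(10k)}^{\bar\alpha}\|\Delta_\alpha f\|^2\frac{d\alpha}{\alpha^3}.
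\]
\end{lemma}

\begin{proof}
Write $a_i=(v_i,t_i)$, $q_i(\tau)=\ip{v_i}{G_\tau}-t_i$ and $b=1/(6\sqrt\ell)$. Consider the event
\[
t_0^2+1\le R(v_0)^2\le t_0^2+2,\qquad \max_iR(v_i-v_0)\le1/(40\sqrt\ell).
\]
Its probability is at least $(e^{-1/2}-e^{-1})w_{a_0}^2-se^{-9\ell/2}\ge w_{a_0}^2/5$.

On this event, $q_0$ has a zero $\tau_0$ with $q_0'(\tau_0)\ge1$, and $|q_0''|\le3\sqrt\ell$. So $q_0'\ge1/2$ on $I=[\tau_0-b,\tau_0+b]$. Both $q_i-q_0$ and its derivative are bounded by $b/5$. Hence each $q_i$ increases on $I$ and has a zero $\tau_i$ within $b/2$ of $\tau_0$.

It follows that $g(\tau)=f(G_\tau)$ agrees on $I$ with $\tilde g(\tau)=\sum_iz_i\sign(\tau-\tau_i)$. Let $\alpha\le\bar\alpha$, so that $M\alpha\le b/2$. Then $\Delta_\alpha\tilde g(\tau)\ne0$ only if $[\tau,\tau+M\alpha]\subset I$. With $P$ as in Lemma \ref{lem:exp}, periodicity of $g$ and Plancherel's identity give
\[
\int_0^{2\pi}(\Delta_\alpha g)^2\ge\int_\R(\Delta_\alpha\tilde g)^2=\frac2\pi\int_\R\sin^{2M}(\alpha\omega/2)\frac{|P(\omega)|^2}{\omega^2}\,d\omega .
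\]
Put $\Omega=4/\bar\alpha$. For $\Omega\le|\omega|\le5k\Omega$,
\[
\int_{\bar\alpha/(10k)}^{\bar\alpha}\frac{\sin^{2M}(\alpha\omega/2)}{\omega^2\alpha^3}\,d\alpha\ge\int_2^4\frac{\sin^{2M}(x/2)}{x^3}\,dx\gtrsim1 .
\]
By Lemma \ref{lem:exp}, on the event above,
\[
\int_{\bar\alpha/(10k)}^{\bar\alpha}\int_0^{2\pi}(\Delta_\alpha g)^2\,d\tau\,\frac{d\alpha}{\alpha^3}\gtrsim\frac1{\bar\alpha}\Bigl(\sum_iz_i\Bigr)^2 .
\]
Take expectations. By stationarity, $\E(\Delta_\alpha g(\tau))^2=\|\Delta_\alpha f\|^2$ for every $\tau$.
\end{proof}

\subsection{Localization}

For an even function $\chi$ on $\pm\cA$, let $\chi\mu$ be the vector with entries $\chi(a)\mu_a$.

\begin{lemma}\label{lem:loc}
Let $0<\sigma\le\delta$. Let $\chi_1,\dots,\chi_m$ be even, bounded by $1$ and $\sigma^{-1}$-Lipschitz for $d$. Suppose that their supports are at $d$-distance at least $\sigma$ from each other and from $T$. There are numbers $\cW_i\ge0$ with $\sum_i\cW_i\le2\cW$, and measurable functions $y_i$, such that whenever $r\le\sigma/4$,
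\[
\|\Delta_\alpha e_{\chi_i\mu}\|^2\lesssim y_i(\alpha)^2+(\alpha/\sigma)^2\cW_i^2,\qquad\sum_iy_i(\alpha)^2\le16\cE^2 .
\]
\end{lemma}

\begin{proof}
Let $O_i$ be the set of points at $d$-distance less than $\sigma/2$ from the support of $\chi_i$. These sets are disjoint and avoid $T$. Let $\cW_i$ be the maximum of $\ip H\mu$ over those $H\in\cH$ that vanish outside $O_i$. Half the sum of the maximizers belongs to $\cH$, since any two points meet at most two of the sets $O_i$. Hence $\sum_i\cW_i\le2\cW$.

Write $x_i=\|\Delta_\alpha e_{\chi_i\mu}\|$ and fix a set $I$ of indices. Let $\Xi(a)$ be the unit vector with coordinates $\chi_i(a)/2$ for $i\in I$ and one further nonnegative coordinate. Each coordinate contributes a nonnegative quadratic form, so
\[
\frac14\sum_{i\in I}x_i^2\le\sum_{a,b\in\cA}\mu_a\mu_b\cK(a,b)\ip{\Xi(a)}{\Xi(b)}
=\|\Delta_\alpha e_\mu\|^2-\frac12\sum_{a,b\in\cA}\mu_a\mu_b\cK(a,b)|\Xi(a)-\Xi(b)|^2 .
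\]
Insert the cutoff $\zeta(a,b)=\min\{1,(2-d(a,b)/r)_+\}$ in the last sum. By Lemma \ref{lem:decay}, the right side changes by at most $2\eta^2\|\mu\|_1^2$. When $\zeta(a,b)>0$, at most one $\chi_i$ is nonzero on $\{a,b\}$. Define
\[
\Xi_i=\bigl(\chi_i/2,\,(1-\chi_i^2/4)^{1/2}\bigr),\qquad J_i(a,b)=\zeta(a,b)|\Xi_i(a)-\Xi_i(b)|^2,\qquad R_i=\cK J_i .
\]
We obtain
\begin{equation}\label{ims}
\frac14\sum_{i\in I}x_i^2\le2\cE^2+\frac12\sum_{i\in I}\Bigl|\sum_{a,b\in\cA}\mu_a\mu_bR_i(a,b)\Bigr| .
\end{equation}

We now bound the last quadratic forms. Put $q=(r/\sigma)^2$. The map $\Xi_i$ is $\sigma^{-1}$-Lipschitz, so in $J_i$ we may truncate $|\Xi_i(a)-\Xi_i(b)|$ at $2r/\sigma$. Thus $0\le J_i\le4q$, and $J_i$ is $8q/r$-Lipschitz in each argument.

Fix $a,a',b,b'\in\pm\cA$, and put $x=D(a,a')$ and $y=D(b,b')$. Let $\partial_1$ and $\partial_2$ denote the corresponding differences in the first and second argument. Using \eqref{small} and $\alpha\le r\le\delta$, we have the following bounds in the sense of $\lesssim$:
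\[
\begin{array}{c|cccc}
&\text{value}&\partial_1&\partial_2&\partial_1\partial_2\\\hline
\cK&r&\sqrt{rx}&\sqrt{ry}&\sqrt{xy}\\
J_i&q&q\sqrt{x/r}&q\sqrt{y/r}&q\sqrt{xy}/r
\end{array}
\]
The last entry holds because $|\partial_1\partial_2J_i|\le16q\min(x,y)/r$. The product rule for differences gives $|\partial_1\partial_2R_i|\lesssim q\sqrt{xy}$.

The kernel $R_i$ is odd in each argument and vanishes outside $O_i\times O_i$. Apply the definition of $\cW_i$ to $b\mapsto R_i(a,b)-R_i(a',b)$. This shows that the function $a\mapsto\sum_bR_i(a,b)\mu_b$ has increments $\lesssim q\cW_iD(a,a')^{1/2}$. Applying the definition again, to this function, gives
\[
\Bigl|\sum_{a,b}\mu_a\mu_bR_i(a,b)\Bigr|\le\Lambda(\alpha/\sigma)^2\cW_i^2,\qquad\text{where }\Lambda=C\ell^c.
\]

Finally choose $I=\{i:x_i^2>4\Lambda(\alpha/\sigma)^2\cW_i^2\}$. Then \eqref{ims} yields $\sum_{i\in I}x_i^2\le16\cE^2$. Take $y_i(\alpha)=x_i\mathbb I_{\{i\in I\}}$.
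\end{proof}

\subsection{A single scale}

Let $\sigma_0=\delta/(120\ell^2)$.

\begin{lemma}\label{lem:scale}
Let $0<\sigma\le\sigma_0$. Let $\Psi$ be odd on $\pm\cA$, bounded by $1$, and $\sigma^{-1}$-Lipschitz for the Euclidean distance. Suppose that $\Psi(a)=0$ whenever $d(a,T)\le\sigma$. For $0<\epsilon\le1/(36M^{3/2})$,
\[
\sqrt\sigma\,|\ip\Psi\mu|\lesssim\sqrt{N/\epsilon}\,\cE+\sqrt\epsilon\,\cW .
\]
\end{lemma}

\begin{proof}
Draw independent standard exponential variables $\xi_i$ for $i\in S$. Define
\[
\pi_i(a)=\xi_i-d(a,i)/\sigma,\qquad\varphi_i(a)=\min\Bigl\{1,\bigl(\pi_i(a)-\max_{i'\ne i}\pi_{i'}(a)-1\bigr)_+\Bigr\},
\]
where an empty maximum is $-\infty$. If $\max_i\xi_i>\ell$, set all $\varphi_i$ to zero instead. This has probability at most $1/30$.

Each $\varphi_i$ is $2/\sigma$-Lipschitz for $d$. So is their sum, which depends only on the gap between the two largest $\pi_i$. The supports of different $\varphi_i$ are more than $\sigma$ apart. For every real $x$, we have $\mP\{\xi_i\ge x+2\}\ge e^{-2}\mP\{\xi_i\ge x\}$. Conditioning on the other variables and summing over $i$ shows that the gap is at least $2$ with probability at least $e^{-2}$. Hence $Z=\E\sum_i\varphi_i$ is $2/\sigma$-Lipschitz, with $1\ge Z\ge e^{-2}-1/30>1/10$. Moreover,
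\[
\ip\Psi\mu=\E\sum_im_i,\qquad m_i=\ip{\Psi\varphi_i/Z}\mu .
\]

Fix a realization. The sets $S_i=\{a\in\cA:\Psi(a)\varphi_i(a)\ne0\}$ are disjoint subsets of $S$. If $a\in S_i$, then $\pi_i(a)\ge\pi_a(a)\ge0$, so $d(a,i)\le\sigma\ell\le\delta/(120\ell)$. The sizes $s_i=|S_i|$ therefore satisfy $\sum_is_i^2\le N$. We ignore the empty sets.

For $a\in S_i$, choose the sign $\varsigma_a$ with $|\varsigma_aa-i|=d(a,i)$, and put
\[
\chi_i(\pm a)=\frac{\Psi(\varsigma_aa)\,\varphi_i(a)\,w_a}{Z(a)\,w_i}.
\]
Let $\chi_i$ vanish elsewhere. On $S_i$, the ratio $w_a/w_i$ lies in $[1/2,2]$ and is $\sigma^{-1}$-Lipschitz. For $a,b\in S_i$ we have $d(a,b)=|\varsigma_aa-\varsigma_bb|$. For $a\in S_i$ and $b\in\cA\setminus S_i$ we have $|\Psi(a)\varphi_i(a)|\le3d(a,b)/\sigma$. Consequently the $\chi_i$, divided by an absolute constant, satisfy the hypotheses of Lemma \ref{lem:loc}.

Up to an additive constant, $e_{\chi_i\mu}=\sum_{a\in S_i}z_ah_{\varsigma_aa}$, where $z_a=\varsigma_a\chi_i(a)\mu_a/w_a$. Also $w_i\sum_az_a=m_i$. Lemmas \ref{lem:mass} and \ref{lem:loc}, with $\bar\alpha=\epsilon\sigma$, give
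\[
m_i^2\lesssim\frac{s_i^2}{\bar\alpha}\int_{\bar\alpha/(10s)}^{\bar\alpha}y_i(\alpha)^2\frac{d\alpha}\alpha+\frac{\bar\alpha}{\sigma^2}\cW_i^2 .
\]
Take square roots, sum over $i$, and apply the Cauchy--Schwarz inequality to the first term. The result is $\sum_i|m_i|\lesssim(N/\bar\alpha)^{1/2}\cE+\bar\alpha^{1/2}\sigma^{-1}\cW$. This holds for every realization and proves the lemma.
\end{proof}

\subsection{Summing over scales}

Let $H\in\cH$ attain $\cW$. Put $\sigma_k=2^{-k}\sigma_0$ for $0\le k\le M$. Since
\[
|H(a)-H(b)|\le\sigma_k^{-1/2}|a-b|+\sigma_k^{1/2},
\]
Lemma \ref{lem:reg} provides an odd $\sigma_k^{-1/2}$-Lipschitz function $H_k$ with $|H_k-H|\le3\sqrt{\sigma_k}$. It vanishes wherever $d(\cdot,T)\le\sigma_k$, because $|H|\le\sqrt{\sigma_k}$ there.

Set $H_{-1}=0$. Each function $(H_k-H_{k-1})/(8\ell\sqrt{\sigma_k})$ satisfies the hypotheses of Lemma \ref{lem:scale} at scale $\sigma_k$. For $k=0$ this uses $|H|\le\sqrt\delta/2$. Finally $|H-H_M|\le\eta$. Summing gives
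\[
\cW\le\Lambda'\bigl(\sqrt{N/\epsilon}\,\cE+\sqrt\epsilon\,\cW\bigr),
\]
where $\Lambda'=C\ell^c$ does not depend on $\epsilon$. Choose $\epsilon=\min\{1/(36M^{3/2}),(2\Lambda')^{-2}\}$ and absorb the last term. This proves \eqref{goal} and the theorem.\qed

\section{Proofs of Theorem \ref{main} and its corollaries}

Write $f^\circ=f_{\theta^\circ}$, $S=S(\theta^\circ)$, $s=|S|$ and $V=\|\theta^\circ\|_1$. We may assume $s\le n$. Otherwise $\kappa(S)>n$, and the result for the comparison vector $0$ implies the claim.

\subsection{Concentration}

Let $\lambda_0=b_0\lambda/8$ and $\varepsilon_i=Y^{(i)}-\psi'(f^*(X^{(i)}))$. If $A_0$ is large enough, then $\lambda_0\ge1/n$, and the following hold together with probability at least $1-1/n$:
\begin{align}
\|f_\nu\|^2&\le2\|f_\nu\|_n^2+\lambda_0\|\nu\|_1^2&&\text{for all }\nu,\label{e1}\\
\|h_a-h_b\|_n^2&\le2\|h_a-h_b\|^2+\lambda_0&&\text{for }a,b\in\pm(\cD\cup S),\label{e2}\\
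\Bigl|\frac1n\sum_i\varepsilon_if_\nu(X^{(i)})\Bigr|&\le\sqrt{m\lambda_0}\,\|f_\nu\|_n&&\text{for all $m$ and all $m$-sparse }\nu,\label{e3}\\
\|f^\circ-f^*\|_n^2&\le2\|f^\circ-f^*\|^2+\lambda_0(B+V)^2.\label{e4}
\end{align}

For \eqref{e1} we use Theorem 1 of \citet{SST} with the squared loss. For a class of functions bounded by $1$, with worst-case Rademacher complexity $\mathcal R_n$, it implies that with probability at least $1-e^{-x}$ every member satisfies
\[
\|f\|^2\le2\|f\|_n^2+C(\mathcal R_n^2\log^3n+x/n).
\]
Signed stumps have at most $2p(n+1)$ patterns on $n$ points. Hence $\mathcal R_n^2\le C\log(np)/n$ for $\{f_\nu:\|\nu\|_1\le1\}$, and \eqref{e1} follows by homogeneity.

For \eqref{e2}, condition on the at most two observations that determine $a$ and $b$. Apply Bernstein's inequality to the other observations, and take a union bound. Bernstein's inequality also gives \eqref{e4}.

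For \eqref{e3}, condition on the covariates. By Condition \ref{c2}, the $\varepsilon_i$ are independent, centred and bounded. Their projection on a fixed subspace of dimension at most $m$ has squared length at most $C(m+x)$ with probability at least $1-e^{-x}$. On the sample, every stump agrees with a member of $\pm\cD$. So there are at most $(np+1)^m$ subspaces for each $m$, and a union bound applies.

\subsection{One round}

Let $\theta$ be the current fit, $v=\|\theta\|_1$, and $\gamma$ the largest score. Optimality of $\theta$, along coordinates and under rescaling, gives
\begin{equation}\label{kkt}
|F(b)|\le2\lambda v\quad(b\in T),\qquad\ip F\theta=-2\lambda v^2 .
\end{equation}
Adding $x(h_a-h_b)$ to $f_\theta$ changes $\cQ$ by at most
\[
x\{F(a)-F(b)\}+4\lambda v|x|+x^2(\|h_a-h_b\|_n^2/8+4\lambda).
\]
Minimizing over $x$ shows that the next refit lowers $\cQ$ by at least $\gamma$. We have $\cQ(0)=\log2$ and, by strong convexity of $\psi$, $\cL\ge\log2-1/(8b_0)$. The number of nonterminal rounds is thus at most $1/(8b_0\lambda)\le n/64$, for every sample.

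Scores depend only on sample values, so $\gamma(a,b)\le\gamma$ for all signed stumps. By \eqref{e2}, on $\pm(S\cup T)$,
\[
|F(a)-F(b)|\le\sqrt\gamma\,\|h_a-h_b\|+\xi,\qquad\xi=4\lambda v+\sqrt{17\gamma\lambda}.
\]
By Lemma \ref{lem:reg} and \eqref{kkt}, there is an odd $\sqrt\gamma$-Lipschitz function $F'$ that vanishes on $T$ and satisfies $|F'-F|\le3\xi$. Put $\nu=\theta-\theta^\circ$. Theorem \ref{transport} with $\eta=n^{-1/2}$, together with \eqref{e1}, gives
\[
\ip{F'}\nu\le\sqrt{\gamma\Gamma}\,\{\|f_\nu\|_n+\sqrt\lambda(v+V)\},\qquad\Gamma=C(1+\kappa(S))\log^cn\ge1 .
\]
This is trivial if $S$ is empty. By strong convexity, \eqref{kkt} and $\ip{F'}\theta=0$,
\[
\cL(\theta)-\cL(\theta^\circ)+\frac{b_0}2\|f_\nu\|_n^2\le\ip F\nu=-2\lambda v^2-\ip F{\theta^\circ}\le-2\lambda v^2+\ip{F'}\nu+3\xi V .
\]
Now use
\begin{align*}
\sqrt{\gamma\Gamma}\,\|f_\nu\|_n&\le b_0\|f_\nu\|_n^2/2+\gamma\Gamma/(2b_0),\\
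\sqrt{\gamma\Gamma\lambda}\,(v+V)&\le\lambda(v^2+V^2)/2+\gamma\Gamma,\\
3\xi V&\le\lambda v^2/2+\gamma+(72+153/4)\lambda V^2 .
\end{align*}
Since $b_0\le1/4$, we arrive at
\begin{equation}\label{gap}
\cQ(\theta)-\cL(\theta^\circ)-111\lambda V^2\le\Gamma'\gamma,\qquad\Gamma'=\Gamma/b_0 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Let $z_k$ be the left side of \eqref{gap} after $k$ pairs have been added, and let $\wh k$ be the terminal value of $k$. Then $z_0\le1/(8b_0)\le n\lambda$. For $k<\wh k$,
\[
z_{k+1}\le z_k-\max(\lambda,z_k/\Gamma').
\]
Put $k_0=\lceil\Gamma'\log n\rceil$. If $\wh k\ge k_0$, then $z_{k_0}\le\lambda$, and each later round subtracts at least $\lambda$. If $\wh k<k_0$, the stopping rule and \eqref{gap} give $z_{\wh k}\le\Gamma'\lambda$. In both cases,
\begin{equation}\label{stop}
z_{\wh k}\le\lambda(\Gamma'+k_0-\wh k).
\end{equation}

The vector $\wh\theta-\theta^\circ$ has at most $m=2\wh k+1+s$ nonzero entries. Expand the loss around $f^*$ and use \eqref{e3}:
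\begin{align*}
\cL(\wh\theta)-\cL(\theta^\circ)&\ge\frac{b_0}2\|\wh f-f^*\|_n^2-\frac18\|f^\circ-f^*\|_n^2-\sqrt{m\lambda_0}\,\|\wh f-f^\circ\|_n\\
&\ge\frac{b_0}4\|\wh f-f^*\|_n^2-\|f^\circ-f^*\|_n^2-\frac{m\lambda}4 .
\end{align*}
Combining this with \eqref{stop} yields
\[
\frac{b_0}4\|\wh f-f^*\|_n^2+\lambda\|\wh\theta\|_1^2+\frac{\lambda\wh k}2\le\|f^\circ-f^*\|_n^2+\lambda(\Gamma'+k_0+1+s+111V^2).
\]
Apply \eqref{e4} to the right side, and \eqref{e1} to $\wh f-f^\circ$. Since $|\wh T|\le2\wh k+1$ and $s\le\kappa(S)$, the triangle inequality gives \eqref{oracle}.\qed

\medskip
Exact refitting is not essential. If each convex program is solved to accuracy $n^{-4}$ in objective value, smoothness gives the two relations in \eqref{kkt} up to errors $\lambda$ and $\lambda v$. Each nonterminal round still lowers $\cQ$ by at least $\gamma-n^{-4}$. The right side of \eqref{gap} then gains a term of order $\lambda(1+V^2)$, and only the constants in \eqref{oracle} change.

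\subsection{Proofs of Corollaries \ref{cor:pred} and \ref{cor:cut}}

The oscillations of the additive components of $f_{\theta^*}$ sum to at most $2B$. Each coefficient is at most half the oscillation of its component in absolute value. The intercept is the average of the values of $f_{\theta^*}$ at two extreme points, so it is at most $B$ in absolute value. Hence $\|\theta^*\|_1\le2B\max_jK_j$. Corollary \ref{cor:pred} follows from \eqref{kappa} and Theorem \ref{main} with $\theta^\circ=\theta^*$.

On the same event, $\nu=\wh\theta-\theta^*$ satisfies $\|f_\nu\|^2+\|\nu\|_1^2/n\le C_Br_n$. Corollary \ref{cor:cut} is trivial if $a\in\wh T$. Otherwise put $T=\wh T\cup(S(\theta^*)\setminus\{a\})$ and $x=\min_{b\in\pm T}\|h_a-h_b\|$. Apply Theorem \ref{transport} with $S=\{a\}$, $F(\pm a)=\pm x/2$ and $\eta=n^{-1/2}$. This gives $x^2(\theta_a^*)^2\le C_Br_n\log^cn$. Finally, $\|h_a-h_b\|^2=4\mP_X\{h_a\ne h_b\}$.\qed

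\section{Proofs of the lower bounds}

\subsection{Proof of Proposition \ref{minimax}}

By the Varshamov--Gilbert bound, there are at least $\max\{2,e^{cs\log(p/s)}\}$ sets $J$ of size $s$ with pairwise symmetric differences of size at least $s/2$. Put $f_J=\tau\sum_{j\in J}h_{(j,0)}$, with $\tau^2=c'\log(p/s)/n$ and $c'\le1$. These functions are bounded by $1$. Their squared distances from each other and from $0$ are at least $s\tau^2/2$. The Kullback--Leibler divergence of the sample law under $f_J$ from that under $0$ is at most $ns\tau^2/8$. For small $c'$, Fano's method \citep[Theorem 2.5]{Tsy} gives the claim.\qed

\medskip
The remaining proofs use two facts. First, if two jointly normal variables have correlation $\rho$, then functions of them have correlation at most $|\rho|$ in absolute value. This follows from the Hermite expansion. Second, for small $\tau>0$, let $q_\tau$ clip its argument at a suitable level of order $\sqrt{\log(1/\tau)}$ and round it to the nearest multiple of $\tau$. It is odd almost everywhere and has $O(\tau^{-1}\sqrt{\log(1/\tau)})$ cut points. Its coefficients have $\ell_1$ norm $O(\sqrt{\log(1/\tau)})$. For centred normal $U$ of variance at most $1$, it satisfies $\|q_\tau(U)-U\|\le\tau$.

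\subsection{Proof of Theorem \ref{sharp}}

Let $X_1,X_2,Z$ be independent standard normal variables. Put $\delta=n^{-1/4}$, $\beta=\sqrt{(1-\delta^2)/2}$ and $X_3=\beta(X_1+X_2)+\delta Z$. Let $f^*(X)$ be $\delta Z$ clipped to $[-1,1]$. With $\tau=\delta/\log n$, the function
\[
f_{\theta^\circ}(x)=q_\tau(x_3)-\beta q_\tau(x_1)-\beta q_\tau(x_2)
\]
has the three stated properties.

The conditional mean of $Y-1/2$ is an odd function of $Z$, with norm at most $\delta$. The correlation of $Z$ with each $X_j$ is at most $\delta$. Hence $|\E(Y-1/2)g(X_j)|\le\delta^2\sd(g(X_j))$ for every bounded $g$. Distinct covariates have correlation at most $1/\sqrt2$, so signed stumps on distinct covariates satisfy $\sd(h_a)+\sd(h_b)\le3\sd(h_a-h_b)$. Therefore, for all signed stumps,
\[
|\E(Y-1/2)(h_a-h_b)|\le3n^{-1/2}\|h_a-h_b\|.
\]

The initial intercept solves $\psi'(\theta_0)+2\lambda\theta_0=\bar Y$, so $|\psi'(\theta_0)-1/2|\le|\bar Y-1/2|$. Apply Bernstein's inequality, as for \eqref{e2}, to $Y$, to $(Y-1/2)(h_a-h_b)$ and to $(h_a-h_b)^2$. With probability tending to one, the initial gradient satisfies
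\[
|F(a)-F(b)|^2\le C\frac{\log n}n\Bigl(\|h_a-h_b\|_n^2+\frac{\log n}n\Bigr)\qquad\text{for all }a,b\in\pm\cD.
\]
All scores are then below $\lambda$, and the procedure returns a constant. Its squared error is at least $\operatorname{Var}f^*(X)\ge\delta^2/2$.\qed

\subsection{Proof of Theorem \ref{hard}}

Suppose that such an estimator exists. We construct a test contradicting Condition \ref{c3}. Take $2n$ observations $Z$, where $n=\lfloor k^{2-\epsilon}/2\rfloor$, and fix a large constant $L$. For each coordinate $i$, set $X=Z_{-i}$ and draw $Y$ with success probability $1/4+\Phi(Z_i/L)/2$, where $\Phi$ is the normal distribution function. Conditions \ref{c1} and \ref{c2} hold with $B=2$.

Fit the estimator on the first $n$ observations, and clip it to $[-2,2]$ to obtain $\tilde f_i$. Let $\mathsf T_i$ be the average of $(Y-1/2)\tilde f_i(X)$ over the other $n$ observations. Under the null hypothesis, $Y$ is a fair coin independent of $X$. Hoeffding's inequality and a union bound then give $\max_i|\mathsf T_i|\to0$ in probability.

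Under the alternative, fix $w$ and an index $i$ in its support. The precision matrix of $Z$ is $I+kww^\top$. Thus, given $X$, we have $Z_i\sim\mathcal N(U,1/2)$, where $U=\frac12\sum_j\pm X_j$ and the sum runs over the other $k-1$ coordinates in the support. The variance of $U$ is $1/2-1/(k+1)$. With $L'=(L^2+1/2)^{1/2}$,
\[
f^*(X)=\phi(U/L'),\qquad\phi(x)=\logit\{1/4+\Phi(x)/2\}.
\]
The function $\phi$ is odd and increasing, with $\phi'(0)>0$ and $|\phi(x)-\phi'(0)x|\le C|x|^3$. In particular, $\E(Y-1/2)f^*(X)\ge c_1L^{-2}$ for an absolute constant $c_1>0$.

Define $f_{\theta^\circ}$ from $\phi'(0)U/L'$ by replacing each $X_j$ with $q_\tau(X_j)$, where $\tau=1/(\sqrt k\log k)$. The covariates involved have pairwise correlations $\pm1/k$. Their rounding errors are centred, so any signed sum of these errors has squared norm at most $2k\tau^2$. Consequently
\[
\|f_{\theta^\circ}-f^*\|^2\le CL^{-6}+o(1).
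\]
Up to powers of $\log k$, we have $K_j\le\sqrt k$, $|S(\theta^\circ)|\le k^{3/2}$ and $\|\theta^\circ\|_1\le k$. By \eqref{kappa} with $\rho=1/2$, also $\mathcal C(\theta^\circ)\le k^2$ up to such powers. Either proposed remainder term therefore tends to zero.

It follows that $\|\tilde f_i-f^*\|\le C'L^{-3}+o(1)$ with probability tending to one, where $C'$ does not depend on $L$. For $L$ large enough, $\mathsf T_i\ge c_1L^{-2}/2$ with probability tending to one. The test that rejects when $\max_i\mathsf T_i>c_1L^{-2}/4$ runs in polynomial time and has vanishing error probabilities. This contradicts Condition \ref{c3}.\qed

\end{document}
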